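# On Region Merging: Sorting by Size and the Minimax Rate for Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the smallest mean absolute error with which a piecewise constant image can be recovered in the statistical model of region merging. The image is a dyadic square of $n$ pixels, corrupted by independent bounded noise of known scale $\sigma$. It has at most $s\ge2$ true grey-levels, and its contours and frame lie on a connected set of length at most $\Lambda$. Nothing is assumed about contrasts, region sizes or smoothness. For $16\sqrt n\le\Lambda\le n$, the minimax error has order

$$\frac{\sigma\Lambda}{n}\sqrt{\ln\big(2+\min\{s,\log_2(n/\Lambda)\}\big)}\,.$$

There is thus no logarithmic factor when $s$ is bounded, and an iterated logarithm when $s$ is unrestricted. The rate is attained by a split-and-merge algorithm that sorts blocks by size. It takes $s$ (possibly infinite) as an input, does not need $\Lambda$, and runs in linear time for fixed noise parameters.

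## 1. Introduction

Region merging is one of the oldest ways to segment an image. Small sets of pixels are fused whenever their grey-levels look compatible, so an algorithm is specified by a merging predicate and by the order in which it is applied.

Nielsen and Nock [1, 2] gave this scheme a statistical footing, in a model that assumes little beyond independence. For an image of $n$ pixels with $K$ true regions, they bound a mean absolute error by $\sigma\sqrt{K/n}$, up to logarithms and for a fixed range of grey-levels. Their bound assumes an ideal order, which finishes all tests inside true regions before any test across them. That order depends on the unknown scene. Two questions therefore remain. What is the best error of an algorithm that sees only the image? Can fast merging attain it?

We answer both for scenes with at most $s$ grey-levels whose contours and frame lie on a connected set of length at most $\Lambda$. Theorem 1 gives an algorithm with the error displayed in the abstract. Theorem 2 shows that, for $16\sqrt n\le\Lambda\le n$, no estimator improves on it by more than a constant factor.

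The difficulty is that, in the plane, all scales contribute equally to the absolute error. About $\Lambda/r$ squares of side $r$ fit along the contours. Averaging on each of them leaves a total error of order $\sigma\Lambda$, whatever $r$, and there are about $\log n$ scales. Merging has to remove this error at almost every scale without erasing faint objects. Our proof uses the traveling salesman theorem of Jones [3], which says that a curve of finite length is nearly straight at most places and scales. Where it is straight, only a bounded number of regions compete for the small blocks, and each can be confused with the truth at only a few scales.

To our knowledge, the minimax rate for this loss was not known. Fan and Guan [4] obtain in polynomial time a mean squared error of order $\sigma^2L\log(n/L)/n$, where $L$ is the contour length. Hütter and Rigollet [5] give related bounds for total variation denoising. When $L$ is of order $\sqrt n$, these results imply an absolute error of about $n^{-1/4}$, whereas the true order is about $n^{-1/2}$. Zhang [6] bounds the pixelwise error of total variation denoising on rectangular partitions, up to logarithms. Classical boundary estimation [7] assumes separated grey-levels. The closest algorithm is that of Madrid Padilla, Yu and Rinaldo [8]. They merge the cells of a dyadic regression tree and recover the partition, up to logarithms, under conditions on contrast and size.

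Several of our ingredients are classical. Splitting before merging goes back to Horowitz and Pavlidis [9], and linking a square to nearby larger squares to Burt, Hong and Rosenfeld [10]. Our homogeneity test is a penalized tree fit as in Donoho [11]. Grouping consecutive flat scales follows the corona constructions of David and Semmes [12]. Gao, Han and Zhang [13] found an iterated logarithm for monotone step signals in one dimension. Our lower bound shares their use of steps at all dyadic scales, although in their problem the iterated logarithm disappears under absolute loss.

Section 2 describes the model and Section 3 the predicate. Section 4 states the algorithm and our main theorem, and proves it when $s$ is unrestricted. Section 5 treats scenes with few grey-levels. Section 6 proves the lower bound and examines the roles of shape and of merging.

## 2. Image Generation Model

The image $I$ is a square of $n=N^2$ unit pixels, with $N=2^J$. Following [1], the grey-level $y_x$ of pixel $x$ is a sum of $Q$ random variables with values in $[0,g/Q]$. All these variables are independent, and their laws may differ. We write

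$$\theta_x=\mathbf E\,y_x,\qquad \xi_x=y_x-\theta_x,\qquad \sigma=\frac{g}{2\sqrt Q}.$$

Hoeffding's lemma gives $\mathbf E\,e^{t\xi_x}\le e^{\sigma^2t^2/2}$ for all $t$. This inequality and independence are the only properties of the noise that our error bounds use. For a set $R$ of pixels, $|R|$ is its size and $\overline R$ its observed average.

The scene $I^*$ is described by two numbers.

- $s_{opt}$ is the number of distinct values of $\theta$. As in the occlusion model of [1, Section 6.2], an object may consist of several pieces.
- $\Lambda(I^*)$ is the least length of a connected union of pixel edges that contains the frame of the image and the contours. The *contours* are the edges between pixels with different values of $\theta$.

Let $L$ be the length of the contours. If the contours and the frame together form a connected set, then $\Lambda(I^*)=L+4N$. In general, a scene with $K$ 4-connected regions satisfies

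$$s_{opt}\le K,\qquad \Lambda(I^*)\le L+4N+2\sqrt{Kn}. \tag{1}$$

Indeed, each component of the contours that avoids the frame contains a cycle, so Euler's formula shows that there are fewer than $K$ of them. Draw horizontal lines $\lceil N/\sqrt K\rceil$ apart, and join each such component to the line below it. This adds a length of at most $2\sqrt{Kn}$.

A segmentation with one grey-level per region defines an image $\hat\theta$. Its error is

$$Err_1(\hat\theta)=\frac1n\|\hat\theta-\theta\|_1 .$$

The error $Err$ of [1] compares $\theta_x$ with the mean of $\theta$ over the region found for $x$. By the triangle inequality, $Err\le2Err_1$, so our upper bound applies to it as well. We use $Err_1$ because $Err$ vanishes on the partition into single pixels, and hence admits no lower bound.

Below, $C$, $c$ and $O(\cdot)$ refer to absolute constants, which we have not optimized. Distances are in the supremum norm, and widths of strips are Euclidean. A dyadic square of *level* $j$ has side $2^j$. A square $P$ is *pure* if $\theta$ is constant on it, and $\theta_P$ then denotes that constant.

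## 3. Merging Predicate

In this section and in the proofs of Sections 4 and 5, grey-levels are measured in units of $\sigma$. Fix $s\in\{2,3,\dots,\infty\}$ and put

$$p_j=2+\min\{j,s\},\qquad \tau_j=\sqrt{10\ln p_j},\qquad b_j=40\,\tau_j2^{-j}.$$

The sequence $\tau_j$ is nondecreasing, with $\tau_{j+k}^2\le\tau_j^2+5k$ and $\tau_{j+1}\le1.3\,\tau_j$. In particular $b_j$ decreases. For $j\ge2$ we have $\tau_j^2>13.8$ and $\tau_{j+1}\le1.1\,\tau_j$.

We first define the blocks to be merged. Set $G=0$ on pixels. For a larger dyadic square $P$ with children $P_1,\dots,P_4$, set

$$\Delta(P)=\sum_{i}|P_i|(\overline{P_i}-\overline P)^2,\qquad G(P)=\max\Big\{0,\ \Delta(P)-20+\sum_iG(P_i)\Big\}.$$

A square $P$ of level $j$ is *homogeneous* if $G(P)\le\tau_j^2$. The *blocks* are the maximal homogeneous squares. They partition $I$.

A *tree* in $P$ is a possibly empty set $T$ of dyadic subsquares of $P$, of level at least 1, that contains all ancestors in $P$ of each of its members. Cutting every member into four divides $P$ into $3|T|+1$ *cells*. The sum of $\Delta$ over $T$ equals the sum of $|B|(\overline B-\overline P)^2$ over the cells $B$. Moreover, $G(P)$ is the maximum over trees of $\sum_T(\Delta-20)$. So for a block $S$ of level $j$ and any tree $T$ in $S$,

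$$\sum_{B\text{ cell of }T}|B|(\overline B-\overline S)^2\le\tau_j^2+20|T|. \tag{2}$$

Each region $R$ will be founded by one block, its *seed*. The grey-level $v(R)$ is the average of the seed and is never updated. For a block $S$ of level $j$, the predicate is

$$\mathcal P(S,R)=\begin{cases}\texttt{true}&\text{if }|\overline S-v(R)|\le b_j,\\ \texttt{false}&\text{otherwise.}\end{cases}$$

The threshold $\tau_j$ is too small for a union bound over all squares. We control the noise square by square instead. Let $\Pi_T$ be the orthogonal projection onto the functions on $P$ that are constant on the cells of $T$, and define

$$\zeta(P)=\max_T\big(\|\Pi_T\xi\|_2^2-19|T|\big)\ge0 .$$

**Lemma 1** *For every dyadic square $P$, $\mathbf E\,e^{\zeta(P)/4}\le3$. If $P$ is pure, then $G(P)\le\zeta(P)$ and $|P|(\overline P-\theta_P)^2\le\zeta(P)$. If $P$ is pure and is a union of blocks, there are at most $3\zeta(P)+1$ of them, and they satisfy $\sum_S|S|(\overline S-\theta_P)^2\le20\,\zeta(P)$.*

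**Proof:** Let $\gamma$ be an independent standard Gaussian vector in the range of $\Pi_T$. Then

$$\mathbf E\,e^{\|\Pi_T\xi\|_2^2/4}=\mathbf E\,e^{\langle\gamma,\xi\rangle/\sqrt2}\le\mathbf E\,e^{\|\gamma\|_2^2/4}=2^{(3|T|+1)/2}.$$

There are at most $16^m$ trees with $m$ members, and $\sum_{m\ge0}16^m2^{(3m+1)/2}e^{-19m/4}\le3$. This proves the first claim.

If $P$ is pure, then $\|\Pi_T\xi\|_2^2=|P|(\overline P-\theta_P)^2+\sum_T\Delta$, which gives the second claim.

For the third, let $T$ be the tree whose cells are the blocks in $P$. Its members are not homogeneous, so $T$ is contained in the largest tree $T^*$ on which $G>0$. Unrolling the recursion gives

$$0\le G(P)=\sum_{T^*}(\Delta-20)\le\zeta(P)-|T^*|.$$

Hence $|T|\le\zeta(P)$, and $\|\Pi_T\xi\|_2^2\le\zeta(P)+19|T|\le20\,\zeta(P)$. □

## 4. Algorithm and Analysis

Algorithm $\mathcal B$ receives $I$, $\sigma$ and $s$, and makes three passes.

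1. **Split.** Compute $G$ and the blocks.
2. **Merge.** Visit the blocks by decreasing size. For a block $S$ of side $r$, consider the regions of the strictly larger blocks within distance $r$ of $S$. If one of them satisfies $\mathcal P(S,R)$, add $S$ to any such $R$. Otherwise $S$ is the seed of a new region. Let $f$ be the image equal to $v(R)$ on each region $R$.
3. **Group.** If $s\ge J$, return $\hat\theta=f$. Otherwise round $f$ to the nearest multiples of $\sigma/N$. Return an image $\hat\theta$ with at most $s$ values that is closest in $\ell_1$ to the rounded image.

The regions need not be connected. Cutting them into connected pieces at the end does not change $\hat\theta$. With $\log_2^+=\max\{0,\log_2\}$, put

$$\rho(\Lambda,s)=\frac{\sigma\Lambda}{n}\sqrt{\ln\big(2+\min\{s,\log_2^+(n/\Lambda)\}\big)} .$$

**Theorem 1** *Let $s\in\{2,3,\dots,\infty\}$. For every scene with $s_{opt}\le s$ and $\Lambda(I^*)\le\Lambda$, the output of $\mathcal B$ satisfies*

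$$\mathbf E\,Err_1(\hat\theta)\le C\,\rho(\Lambda,s).$$

*The first two passes take $O(n)$ arithmetic operations, and the third takes $O(n+\sqrt{Qn}\,\log n)$.*

The running time is easy to check. A larger block considered for $S$ contains one of the eight squares surrounding the parent of $S$. It is therefore enough to store, level by level, the region of each dyadic square that lies in a block. The third pass is a weighted $s$-median problem on $m=O(\sqrt{Qn})$ points of a line, ordered by bucket sort. It can be solved in $O(sm)$ operations [14], and it is run only when $s<\log_2N$.

We now bound the error. Fix a connected union $\Gamma$ of pixel edges, of length at most $\Lambda$, that contains the contours and the frame. Note that $\Lambda\ge4N$. Put

$$j_*=\lceil\log_2^+(n/\Lambda)\rceil,\qquad\tau_*=\tau_{j_*}.$$

It suffices to show that $\mathbf E\|\hat\theta-\theta\|_1\le C\tau_*\Lambda$.

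Let $\mathcal N_j$ be the set of level $j$ squares of $I$ within distance $30\cdot2^j$ of $\Gamma$. A walk of length at most $2\Lambda$ covers $\Gamma$. Cutting it into pieces of length $2^j$ shows that

$$|\mathcal N_j|\le M_j:=C_1\Lambda2^{-j}$$

for an absolute constant $C_1$. The parent of a square of $\mathcal N_j$ belongs to $\mathcal N_{j+1}$.

For $P\in\mathcal N_j$, put $z(P)=2^j|\overline P-\overline S|$ if $P$ lies in a block $S$, and $z(P)=0$ otherwise. Define

$$w(P)=\zeta(P)^2\,\mathbf 1\{\zeta(P)>\tau_j^2\}+z(P)^2\,\mathbf 1\{z(P)>4\tau_j\},\qquad Y_j=\sum_{P\in\mathcal N_j}w(P).$$

We call $P$ *faulty* if $w(P)>0$. In that case $w(P)\ge\tau_j^2\ge1$. The first term of $w$ records large noise, and the second records structure hidden inside a block.

If $P\in\mathcal N_j$ is pure and not faulty, it is homogeneous by Lemma 1, so it lies in a block $S$. Adding the bounds on $|f-\overline S|$, $|\overline S-\overline P|$ and $|\overline P-\theta_P|$ gives

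$$|f-\theta_P|\le45\,\tau_j2^{-j}\quad\text{on }P. \tag{3}$$

The next lemma shows that faults are rare.

**Lemma 2** *There is an absolute constant $C_2$ such that $\eta_j=C_2\Lambda p_j^{-2}$ satisfies $\mathbf E\,(2^jY_j-\eta_j)_+\le C\sqrt{2^j\Lambda}$ for $0\le j\le J$.*

**Proof:** The first terms of the $w(P)$, $P\in\mathcal N_j$, are independent. By Lemma 1, each has variance $O(1)$ and mean at most $Ce^{-\tau_j^2/5}=Cp_j^{-2}$. Their sum has mean at most $CM_jp_j^{-2}$ and standard deviation at most $C\sqrt{M_j}$. It remains to show that the second terms always sum to at most $CM_jp_j^{-2}$.

Let $A=\{P\in\mathcal N_j:z(P)>4\tau_j\}$, and suppose that $a=|A|\ge1$. Consider a block $S$, of level $j+k$, that contains a member of $A$. Let $T_S$ be the tree of the squares in $S$ that strictly contain a member of $A$. The members of $A$ in $S$ are cells of $T_S$, and $|T_S|\ge k$. By (2),

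$$\sum_{P\in A,\,P\subset S}z(P)^2\le\tau_j^2+25|T_S|.$$

The members of $A$ have at most $\min\{a,M_j2^{-k}\}$ ancestors of level $j+k$. Summing over $k\ge1$ gives $\sum_S|T_S|\le a\ell$, where $\ell=\log_2(4M_j/a)$. Therefore

$$16\,a\tau_j^2<\sum_{P\in A}z(P)^2\le a\tau_j^2+25\,a\ell .$$

It follows that $\ell>0.6\,\tau_j^2=6\ln p_j$, and so $a\le4M_jp_j^{-4}$. The sum is then at most $27a\ell\le C\sqrt{aM_j}\le CM_jp_j^{-2}$. □

We turn to the geometry of $\Gamma$. For a dyadic square $D$ of the plane, let $r(D)$ be its side. Let $\omega(D)$ be the width of the narrowest strip that contains the part of $\Gamma$ lying in the concentric square of side $3r(D)$. The theorem of Jones [3] states that, for a compact connected planar set $\Gamma$,

$$\sum_D\frac{\omega(D)^2}{r(D)}\le C\cdot\mathrm{length}(\Gamma), \tag{4}$$

where the sum runs over all dyadic squares.

Consider the half-open dyadic squares $D$ of the plane that meet $\Gamma$ and have level $0\le j\le J$. Let $D^+$ be the set of points within distance $10\,r(D)$ of $D$. We call $D$ *flat* if $j\ge2$ and $\Gamma\cap D^+$ lies in a closed strip of width $r(D)/16$. Otherwise $D$ is *rough*.

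For each flat $D$, fix such a strip. Removing it from $D^+$ leaves two convex *sides*, which avoid $\Gamma$. Each side either lies outside the image, or lies inside it and carries a single value of $\theta$. Let $V(D)$ be the set of these values, so that $|V(D)|\le2$.

**Lemma 3** *We have $\sum_{D\text{ rough}}r(D)\le C\Lambda$. Moreover, if $D$ is flat, of level $j$ and side $r$, the following hold.*

*(i) Every pure square of side at least $r/4$ in $D^+$, dyadic or not, has its value in $V(D)$.*

*(ii) If the parent $D'$ of $D$ is flat, then $V(D)\subseteq V(D')$.*

*(iii) Let $S$ be a level $j$ square of $I$ within distance $4r$ of $D$. There are pure squares $P\in\mathcal N_{j-2}$ and $P'\in\mathcal N_{j+1}$ with $\theta_P=\theta_{P'}$, such that $P\subset S$ and $P'$ is within distance $r$ of $S$.*

**Proof:** The squares of levels 0 and 1 that meet $\Gamma$ number $O(\Lambda)$. If $D$ is rough and of level at least 2, its ancestor $\tilde D$ four levels up satisfies $\omega(\tilde D)\ge r(D)/16$. Each $\tilde D$ arises from at most 256 squares, so the sum is bounded by (4).

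A square as in (i) is too wide to fit in the strip, so its interior meets a side. This proves (i).

The strip meets $D$, so each side contains a corner square of $D^+$ of side $r$. This square lies in $D'^+$, and (i) applied to $D'$ gives (ii).

For (iii), write the strip as $\{x:|\langle x,u\rangle-\alpha|\le r/32\}$, where $u$ is a unit vector. Let $x^0$ be the center of $S$. Changing signs and reflecting the axes, we may assume that $\langle x^0,u\rangle\ge\alpha$ and $u_1,u_2\ge0$. The quadrant

$$\{x:x_1\ge x^0_1+r/4,\ x_2\ge x^0_2+r/4\}$$

then lies strictly on one side of the strip. It contains the upper right subsquare $P$ of $S$ of side $r/4$. It also contains a dyadic square $P'$ of side $2r$ within distance $r$ of $S$: move the upper right corner of $S$ by $0$ or $r$ in each coordinate to get the lower left corner of $P'$.

Both squares lie in $D^+$, hence in the same side. That side contains $P$, so it lies in the image. Finally, $P$ and $P'$ are within distances $6r$ and $9r$ of $\Gamma$, respectively. □

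We call a seed $S$ of level $j$ *spurious* if some flat square of level $j$ is within distance $4\cdot2^j$ of it. For such a seed, fix $P$ and $P'$ as in Lemma 3(iii), and put $\nu(S)=\theta_P$. For any other seed, put $\nu(S)=\overline S$. The *offset* of a seed is $o(S)=|\overline S-\nu(S)|$.

**Lemma 4** *If $S$ is a spurious seed, then $P$ or $P'$ is faulty, and $|S|\,o(S)^2\le C\max\{w(P),w(P')\}$.*

**Proof:** Let $S$ have level $j\ge2$ and side $r$. Apply (2) to the tree formed by $S$ and the parent of $P$. This gives $|P|(\overline P-\overline S)^2\le\tau_j^2+40\le4\tau_j^2$. With Lemma 1, we get

$$o(S)\le\big(8\tau_j+4\sqrt{\zeta(P)}\big)/r. \tag{5}$$

Suppose that neither square is faulty. Then $o(S)\le12\tau_j/r$. The square $P'$ lies in a block larger than $S$ and within distance $r$ of it, so the region $R$ of that block was considered when $S$ was visited. By (3),

$$|v(R)-\theta_{P'}|\le45\tau_{j+1}/(2r)\le25\tau_j/r .$$

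Hence $|\overline S-v(R)|\le37\tau_j/r<b_j$, and $S$ would not have become a seed.

So one of the two squares is faulty, and $\tau_j^2\le C\max\{w(P),w(P')\}$. Since also $\zeta(P)\le\tau_j^2+w(P)$, the bound follows from (5). □

We *attach* a spurious seed to whichever of $P$ and $P'$ has the larger $w$. Each square receives $O(1)$ seeds.

Every block $S_0$ is linked to its seed by a *chain* $S_0,S_1,\dots,S_m$, in which each block joined the region through the next one. Their sides $r_k$ at least double at each step, and every point of $S_k$ is within $2r_k$ of $S_{k+1}$. So for $k\ge1$,

$$\text{every point of }S_0\text{ is within }4r_{k-1}\le2r_k\text{ of }S_k. \tag{6}$$

In particular, a region with seed $S$ has at most $25|S|$ pixels.

The maximal pure dyadic squares, which we call *Whitney squares*, partition $I$. A Whitney square of level $j$ is within distance $2^j$ of $\Gamma$, because it is either $I$ itself or a child of a square that is not pure. It therefore belongs to $\mathcal N_j$. If a Whitney square $W$ is not faulty, it lies in one block. We then write $S_W$ for the seed of its region and put

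$$d_W=|\nu(S_W)-\theta_W| .$$

The following lemma is the step that avoids a sum over all scales.

**Lemma 5** *Let $\mathcal W$ be the set of Whitney squares $W$ that are not faulty and satisfy $r(W)\,d_W\le70\,\tau_*$. Then $\sum_{W\in\mathcal W}|W|\,d_W\le C\tau_*\Lambda$.*

**Proof:** Let $W\in\mathcal W$ have level $j$ and side $r$. Start from a point of $\Gamma$ within distance $r$ of $W$, and follow $\Gamma$ until first reaching distance $r/2$ from that point. This is possible because $\Gamma$ is connected and contains the frame. The resulting arc stays within distance $2r$ of $W$, and one of its projections on the axes has length at least $r/2$.

For each point of the arc, take the largest rough square of level at most $j$ that contains it. There is one, since squares of level 0 are rough. These squares form a family $\mathcal D(W)$ that covers the arc, so $r\le2\sum_{D\in\mathcal D(W)}r(D)$. Consequently,

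$$\sum_{W\in\mathcal W}|W|\,d_W\le2\sum_{D\text{ rough}}r(D)\sum_{W:\,D\in\mathcal D(W)}r(W)\,d_W .$$

By Lemma 3, it is enough to bound each inner sum by $C\tau_*$.

Fix a rough $D$ of level $i$, and let $D_j$ be its ancestor of level $j$. Let $t\in[i,J]$ be the largest level such that $D_{i+1},\dots,D_t$ are all flat. A square $W$ in the inner sum has a level $j\in[i,t]$ and is within distance $2\cdot2^j$ of $D$. There are $O(1)$ such squares at each level, so those of level $i$ contribute $O(\tau_*)$.

We claim that $d_W$ takes only $O(1)$ values on the others. Let $W$ have level $j>i$. Since $W\subset D_j^+$, parts (i) and (ii) of Lemma 3 give $\theta_W\in V(D_t)$. Now follow the chain from the block containing $W$ to $S_W$. There are two cases.

- *The seed has level $j'\le t$.* Then $j'\ge j>i$, and by (6) the seed is within distance $4\cdot2^{j'}$ of the flat square $D_{j'}$. It is therefore spurious, and its square $P$ lies in $D_{j'}^+$. Lemma 3 gives $\nu(S_W)\in V(D_{j'})\subseteq V(D_t)$.
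- *The seed has level greater than $t$.* By (6), the first block of the chain with level greater than $t$ is within distance $6\cdot2^t$ of $D$. Only $O(1)$ blocks of level greater than $t$ are that close to $D$, and each belongs to a single region. So $\nu(S_W)$ has $O(1)$ possible values.

This proves the claim. A given value $d$ contributes at most a constant times the sum of $2^jd$ over the levels with $2^jd\le70\tau_*$. That geometric sum is at most $140\tau_*$. □

We can now describe the error left by the second pass.

**Lemma 6** *We can write $f-\theta=e+\sum_{j=0}^Jh_j$, where the terms have disjoint supports and*

$$\|e\|_1\le C\tau_*\Lambda,\qquad\|h_j\|_2^2\le CY_j,\qquad|\mathrm{supp}\,h_j|\le C4^jY_j .$$

**Proof:** We assign the error on each Whitney square $W$, of level $j$, to one of the terms.

*Case 1: $W$ is faulty.* We assign its error to $h_j$. If $W$ lies in a block, the squared error on $W$ is at most $3(1600\tau_j^2+z(W)^2+\zeta(W))\le Cw(W)$. Otherwise $W$ is a union of blocks and is not homogeneous, so $\zeta(W)>\tau_j^2$. By Lemma 1, the squared error is then at most

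$$3200\,\tau_j^2\,(3\zeta(W)+1)+40\,\zeta(W)\le C\zeta(W)^2\le Cw(W).$$

In both situations $|W|\le4^jw(W)$.

If $W$ is not faulty, the absolute error on $W$ is a constant $\delta_W=|\overline{S_W}-\theta_W|$. By (3), $\delta_W\le45\tau_j2^{-j}$. There is nothing to assign when $\delta_W=0$.

*Case 2: $W$ is not faulty and $0<\delta_W\le2\,o(S_W)$.* The seed $S=S_W$ is then spurious, and it is attached to a faulty square $F$ of some level $i$. We assign the error to $h_i$. The squares of this case that share the seed $S$ have total area at most $25|S|\le C4^iw(F)$. By Lemma 4, their total squared error is at most $100|S|\,o(S)^2\le Cw(F)$. Since $F$ receives $O(1)$ seeds, the bounds on the $h_j$ follow.

*Case 3: $W$ is not faulty and $\delta_W>2\,o(S_W)$.* We assign the error to $e$. Here $\delta_W/2\le d_W\le3\delta_W/2$. If $j\le j_*$, then $W\in\mathcal W$, so Lemma 5 bounds the total error of these squares by $C\tau_*\Lambda$. The levels $j>j_*$ contribute at most

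$$\sum_{j>j_*}45\,n\,\tau_j2^{-j}\le C\tau_*\,n2^{-j_*}\le C\tau_*\Lambda .\qquad\square$$

By the Cauchy–Schwarz inequality, $\|h_j\|_1\le C2^jY_j$. Call a level *heavy* if $2^jY_j>2\eta_j$, in which case $2^jY_j\le2(2^jY_j-\eta_j)$. Let $e'$ be the sum of $e$ and of all the $h_j$ for which $j$ is heavy or $j\le s$. Lemmas 2 and 6 give

$$\mathbf E\|e'\|_1\le C\tau_*\Lambda+C\sum_{j=0}^J\sqrt{2^j\Lambda}+C\sum_{j\le\min\{s,J\}}\frac{\Lambda}{(2+j)^2}\le C\tau_*\Lambda, \tag{7}$$

where we used $2^J\le\Lambda$. If $s\ge J$, then $\hat\theta-\theta=e'$, and Theorem 1 is proved in that case.

## 5. Handling Occlusions

Suppose now that $s<J$. The thresholds stop growing at level $s$, so each higher level may leave an error of order $\Lambda/s^2$. These errors cannot simply be added up. They have different magnitudes at different levels, however, and the third pass exploits this. Like the occlusion step of [1], it groups regions without regard to their positions.

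Write $f-\theta=e'+h$, where $h$ is the sum of the $h_j$ over the levels $j>s$ that are not heavy. At these levels $Y_j\le C\Lambda s^{-2}2^{-j}$. For any $t>0$, Lemma 6 and Markov's inequality give

$$t\,|\{|h_j|>t\}|\le C\Lambda s^{-2}\min\{t2^j,(t2^j)^{-1}\}.$$

The supports are disjoint, and the minima have a bounded sum over $j$. Hence

$$\|h\|_{1,\infty}:=\sup_{t>0}\,t\,|\{|h|>t\}|\le C\Lambda s^{-2}. \tag{8}$$

**Lemma 7** *Let $\theta$ and $\hat\theta$ each take at most $s$ values, and let $\tilde f=\theta+u+h$. If $\|\tilde f-\hat\theta\|_1\le\|\tilde f-\theta\|_1$, then*

$$\|\hat\theta-\theta\|_1\le4\|u\|_1+12\,s^2\|h\|_{1,\infty}.$$

**Proof:** Put $d=\hat\theta-\theta$. The hypothesis implies $\|h-d\|_1-\|h\|_1\le2\|u\|_1$. At each pixel,

$$|h-d|-|h|\ \ge\ \tfrac12|d|-\tfrac32|d|\,\mathbf 1\{|h|>|d|/4\}.$$

The function $|d|$ takes at most $s^2$ values. For each positive value $t$, we have $t\,|\{|h|>t/4\}|\le4\|h\|_{1,\infty}$. Summing over the pixels gives $\tfrac12\|d\|_1\le2\|u\|_1+6s^2\|h\|_{1,\infty}$. □

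Apply Lemma 7 to the rounded image $\tilde f$ of the third pass. Its hypothesis holds because $\theta$ has at most $s$ values and so competes in the minimization. The function $u$ is $e'$ plus the rounding error, whose $\ell_1$ norm is at most $N\le\Lambda$. Inequalities (7) and (8) now give $\mathbf E\|\hat\theta-\theta\|_1\le C\tau_*\Lambda$. This ends the proof of Theorem 1. □

## 6. Optimality Results

### 6.1. General Result

**Theorem 2** *Let $16N\le\Lambda\le n$ and $s\in\{2,3,\dots,\infty\}$. For every estimator $\hat\theta$, there is a scene with $s_{opt}\le s$ and $\Lambda(I^*)\le\Lambda$ such that*

$$\mathbf E\,Err_1(\hat\theta)\ge c\,\rho(\Lambda,s).$$

*Its contours and frame form a connected set, and its pixels follow the laws $(g/Q)\,\mathrm{Binomial}(Q,\theta_x/g)$. The same bound holds for Gaussian noise of variance $\sigma^2$.*

**Proof:** We use Assouad's method [15] with unequal prior weights. Let $k$ be the largest power of two such that $16kN\le\Lambda$. Cut $I$ into $k$ horizontal bands of height $2^q=N/k$. Then $q\ge4+\log_2(n/\Lambda)$. Put

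$$m=\min\{s-1,\lfloor q/2\rfloor\},\qquad\pi=\frac1{m+1},\qquad a_j=\frac{\sigma\sqrt{\ln(m+1)}}{2^{j+1}} .$$

A *slot* is a dyadic square of level $j\in[q-m,q-1]$ that rests on the bottom of a band. These levels satisfy $j\ge\max\{2,m\}$, so $a_j\le\sigma/2\le g/4$.

Activate the slots independently, each with probability $\pi$. Set $\theta_x=g/2+a_j$ if the smallest active slot containing $x$ has level $j$, and $\theta_x=g/2$ if there is none. Then give the bottom row of every band the largest value, $g/2+a_{q-m}$. The scene has at most $m+1\le s$ values.

Within a band, $\theta$ is nonincreasing upwards along each column. The contours in the band are therefore staircases joining the two vertical sides of the frame. The lines between bands are contours too. So the contours and the frame form a connected set. Its length is at most $6kN+3X$, where $X$ is the sum of the sides of the active slots. Call the scene *admissible* if $X\le3kN$, which implies $\Lambda(I^*)\le\Lambda$.

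Fix a slot $D$, of level $j$ and side $r$. Since $\mathbf EX=\pi mkN\le kN$, the other slots contribute at most $2kN$ to $X$ with probability at least $1/2$. Condition on any such state of the other slots. The scenes $\theta^0$ and $\theta^1$, in which $D$ is respectively inactive and active, are then both admissible. Let $\mathbf P_0$ and $\mathbf P_1$ be the corresponding laws of the image.

The two scenes agree outside $D$, and differ by at most $a_j$ inside it. For means in $[g/2,3g/4]$ that differ by $a$, the Kullback–Leibler divergence between two pixel laws is at most $2a^2/\sigma^2$, in both noise models. For the binomial laws, this follows from the bound $Q(p-p')^2/(p'(1-p'))$ for success probabilities $p$ and $p'$. Hence

$$KL(\mathbf P_1\|\mathbf P_0)\le2a_j^2r^2/\sigma^2=\tfrac12\ln(1/\pi).$$

No smaller slot meets the upper half of $D$, so the two scenes differ there by at least $a_j/2$. Let $\ell_0$ and $\ell_1$ be the $\ell_1$ distances from $\hat\theta$ to $\theta^0$ and $\theta^1$ on this upper half. Then $\ell_0+\ell_1\ge2\delta$, where

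$$\delta=a_jr^2/8=\sigma r\sqrt{\ln(m+1)}/16 .$$

Let $A=\{\ell_1<\delta\}$. The conditional expected error on the upper half of $D$ is at least

$$\delta\big(\pi\,\mathbf P_1(A^c)+\tfrac12\mathbf P_0(A)\big).$$

If $\mathbf P_1(A)\le1/2$, this is at least $\pi\delta/2$. Otherwise, the data processing inequality gives

$$\tfrac12\ln\frac1{\mathbf P_0(A)}-\ln2\le KL(\mathbf P_1\|\mathbf P_0),$$

so that $\mathbf P_0(A)\ge\pi/4$. In both cases the conditional expected error is at least $\pi\delta/8$.

The upper halves of the slots are disjoint, and the sides of all slots sum to $mkN$. Summing over the slots, we obtain

$$\mathbf E\big[\mathbf 1\{\text{admissible}\}\,\|\hat\theta-\theta\|_1\big]\ge\frac{\pi m}{256}\,\sigma kN\sqrt{\ln(m+1)} .$$

Some admissible scene has at least this expected error. To conclude, note that $\pi m\ge1/2$, that $kN>\Lambda/32$, and that $(m+1)^3\ge2+\min\{s,\log_2(n/\Lambda)\}$. □

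Theorems 1 and 2 together give the minimax rate stated in the abstract. They also give it for the smaller class of scenes whose contours and frame form a connected set, where $\Lambda(I^*)$ is just $L+4N$.

### 6.2. The Role of Shapes

Consider a scene with $K\ge2$ 4-connected regions. By (1), running $\mathcal B$ with $s=K$ gives

$$\mathbf E\,Err_1\le C\sigma\Big(\frac Ln+\sqrt{\frac Kn}\Big)\sqrt{\ln\big(2+\min\{K,\log_2n\}\big)} .$$

The order $\sigma\sqrt{K/n}$ of [1] thus reappears as the cost of connecting the contours. It dominates whenever $L=O(\sqrt{Kn})$.

The term in $L$ cannot be dropped. With $s=2$ and $\Lambda=n$, the scenes in the proof of Theorem 2 have $K=N/8$ 4-connected regions, and they force an error of order $\sigma$. For these scenes, $\sigma\sqrt{K/n}$ is only of order $\sigma n^{-1/4}$.

Our rate is exact in the parameters $(\Lambda,s)$. We do not claim that the bound above is exact in $(L,K)$. In particular, $\Lambda(I^*)$ can be much larger than $L$ for scattered small objects. We also leave open whether the rate can be attained in linear time without being given $s$.

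### 6.3. The Role of Merging

Splitting alone loses a full logarithm, even for two objects. Take binomial pixels, with $\theta=g/4$ strictly below the diagonal and $\theta=3g/4$ elsewhere. Here $\Lambda(I^*)\le6N$, so $\mathcal B$ with $s=2$ has expected error $O(\sigma/N)$.

**Theorem 3** *On this scene, and for $N$ larger than an absolute constant, any procedure that partitions $I$ into dyadic squares and paints each with its observed average satisfies $\mathbf E\,Err_1\ge c\,\sigma\ln N/N$.*

**Proof:** The contrast is at least $\sigma$. If the partition contains a diagonal square of side at least $N^{3/4}$, the $\ell_1$ error on two of its children is already at least $a=\sigma N^{3/2}/4$.

Otherwise, consider the off-diagonal children $W$ of diagonal squares, with $r(W)\ge N^{3/4}$. They are pure and disjoint, and each is a union of squares of the partition. The $\ell_1$ error is then at least

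$$X=\sum_W\Big|\sum_{x\in W}\xi_x\Big| .$$

There are $N/r$ such squares of side $r$. Each inner sum has variance $\tfrac34\sigma^2r^2$ and fourth moment $O(\sigma^4r^4)$, so its mean absolute value is at least $c\sigma r$ by Hölder's inequality. Hence $\mathbf EX\ge c\sigma N\ln N$, while $\mathbf EX^2\le(\sigma N\log_2N)^2$. In all cases the $\ell_1$ error is at least $\min\{X,a\}\ge X-X^2/a$, and taking expectations gives the result. □
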